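# Conditional Moments from U-Statistic Regression: Consistency and Divergence on the Diagonal

Claude

*Autonomous unpublished manuscript*

## Abstract

U-statistic regression (Park et al., 2021) estimates a function of $r$ covariates, and is universally consistent in $L^2(P_X^r)$. A conditional variance or higher moment, however, is the restriction of that function to the diagonal, which is usually a null set. We ask whether the method is consistent there. With a Gaussian kernel and Gaussian covariates in $\mathbb R^d$, we first show that the mean squared error for every central moment of order $r\ge2$ is unbounded unless the conditional mean is an entire function, and we find its exact growth exponent. We then give a sharp condition, valid for all bounded kernels, for consistency in probability. Finally, for bounded outcomes in the Gaussian model, we show that Hölder continuity of arbitrary order guarantees consistency in probability if and only if $r\le 2+2/d$. One borderline case, $(r,d)=(3,2)$, relies on a recently announced Fourier restriction theorem.

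## 1. Introduction

A treatment can change the spread or asymmetry of an outcome as well as its mean. Park et al. (2021) formalised such changes as the *conditional distributional treatment effect* (CoDiTE). They proposed to measure the quality of an estimate by its mean squared error over the covariates, the *precision of estimating heterogeneous distributional effects* (PEHDE).

To estimate moments, they introduced *U-statistic regression*. For the variance, one regresses $\frac12(Y_i-Y_j)^2$ on $(X_i,X_j)$ by kernel ridge regression. Their Theorem 5.2 shows that the fit converges to the regression function $F(x_1,x_2)$ at two independent covariates. But the conditional variance is $F(x,x)$, and for continuous covariates the theorem says nothing about these values. This paper studies what happens to them.

### 1.1. Problem Set-Up: Conditional Central Moments

The treatment arms are fitted separately, so we consider one arm, with i.i.d. observations $(X_i,Y_i)_{i\le n}$. Fix $r\ge2$ and assume $\mathbb E Y^{2r}<\infty$. Write
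$$m_j(x)=\mathbb E[Y^j\mid X=x],\qquad \theta(x)=\mathbb E[(Y-m_1(x))^r\mid X=x].$$
The U-kernel $h$ of the $r$-th central moment is the symmetrisation of
$$(-1)^{r-1}(r-1)\,y_1\cdots y_r+\sum_{j=0}^{r-2}(-1)^j\binom rj y_1^{r-j}y_2\cdots y_{j+1}.\tag{1}$$

Let $k$ be a measurable kernel with $k(x,x)\le1$, whose reproducing kernel Hilbert space $\mathcal H$ is separable and dense in $L^2(P_X)$. The estimator in Eqn. (4) of Park et al. is
$$\hat F=\arg\min_{G\in\mathcal H^{\otimes r}}\ \binom nr^{-1}\sum_{i_1<\dots<i_r}\big(G(X_{i_1},\dots,X_{i_r})-h(Y_{i_1},\dots,Y_{i_r})\big)^2+\lambda_n\|G\|^2 .$$
Throughout, $\lambda_n=\lambda_1n^{-\gamma}$ for an arbitrary fixed $\gamma\in(0,\frac12)$, the range covered by their theorem. Put
$$\hat\theta_n(x)=\hat F(x,\dots,x),\qquad \psi_n=\|\hat\theta_n-\theta\|^2_{L^2(P_X)}.$$
We call $\hat\theta_n$ *weakly consistent* if $\hat\theta_n(X)-\theta(X)\to0$ in probability at an independent covariate $X$. For bounded outcomes, this is equivalent to the PEHDE tending to zero after clipping $\hat\theta_n$ at a level above $\sup|h|$. We ask two questions.

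**Q1.** Does the PEHDE $\psi_n$ tend to zero? (Section 3)

**Q2.** If not, is the estimate at least weakly consistent? (Sections 4 and 5)

### 1.2. Related Work & Summary of Contributions

Stute (1991) introduced conditional U-statistics based on local averaging, and Dony & Mason (2008) proved uniform consistency for them. These results do not cover ridge regression. Recent work on the CoDiTE concerns conditional mean embeddings (Anancharoenkij & Ponnoprat, 2026; Jain & Luedtke, 2026). Supremum-norm bounds for kernel ridge regression (Fischer & Steinwart, 2020) could control the diagonal, but they require approximation errors that decay polynomially in $\lambda$. We know of no earlier analysis of $\hat\theta_n$.

The closest mathematical precedents concern orthogonal series. Pollard (1948) showed that Hermite expansions converge in Gaussian $L^p$ for all functions only when $p=2$. Section 3 exhibits a related tail effect for each individual non-entire mean. Section 4 is a multilinear relative of the Rademacher–Menshov theorem, and borrows the Hilbert matrix from the classical proof of its sharpness (Kashin & Saakyan, 1989). Section 5 is related to multilinear Bochner–Riesz summation (Bernicot et al., 2015; He et al., 2024), although we need divergence in measure for Hölder functions. Our examples adapt the drifting frequency lattices of Lucà & Rogers (2019).

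**Summary of Contributions.** Theorem 3.1 gives the exact growth exponent of the PEHDE in the Gaussian model. Theorems 4.1 and 4.2 replace polynomial approximation conditions by logarithmic ones that cannot be relaxed. Theorem 5.1 identifies the orders and dimensions at which Hölder continuity stops being sufficient. All proofs are in Appendix B.

## 2. Preliminaries

### 2.1. The Population Estimate

Let $T$ be the integral operator of $k$ on $L^2(P_X)$, with eigenvalues $\mu_i\in(0,1]$ and orthonormal eigenfunctions $e_i=\mu_i^{-1}Te_i\in\mathcal H$. Define the symmetric $r$-linear map
$$B_\lambda(f_1,\dots,f_r)(x)=\sum_{i_1,\dots,i_r}\frac{\mu_{i_1}\cdots\mu_{i_r}}{\mu_{i_1}\cdots\mu_{i_r}+\lambda}\prod_{j=1}^r\langle f_j,e_{i_j}\rangle e_{i_j}(x),$$
and abbreviate $B_\lambda[f]=B_\lambda(f,\dots,f)$. By (1), the minimiser $F_\lambda$ of the regularised population risk has diagonal
$$\theta_\lambda=(-1)^{r-1}(r-1)B_\lambda[m_1]+\sum_{j=0}^{r-2}(-1)^j\binom rj B_\lambda(m_{r-j},\underbrace{m_1,\dots,m_1}_{j},\underbrace{1,\dots,1}_{r-j-1}).\tag{2}$$
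Every term except the first has the constant function among its arguments.

**Lemma 2.1.** *We have $\mathbb E\sup_x|\hat\theta_n(x)-\theta_{\lambda_n}(x)|^2\le r^2\,\mathbb E h^2/(n\lambda_n^2)\to0$. Moreover,*
$$|B_\lambda(f_1,\dots,f_r)|+|\lambda\partial_\lambda B_\lambda(f_1,\dots,f_r)|\le\lambda^{-1/2}\prod_j\|f_j\|_2.\tag{3}$$

Both questions therefore concern $\theta_{\lambda_n}$. By (3), replacing a small $\lambda$ by the nearest $\lambda_n$ changes $B_\lambda$ by $O(\lambda_n^{-1/2}/n)=o(1)$, uniformly over arguments bounded in $L^2$. So we may treat $\lambda$ as a continuous parameter.

### 2.2. The Gaussian Model

By the *Gaussian model* we mean
$$P_X=\mathcal N(0,I_d),\qquad k(x,x')=e^{-|x-x'|^2/(2\sigma^2)},$$
with $\sigma>0$ fixed. It places no restriction on the conditional law of $Y$. Set
$$a=\frac{\sigma}{\sqrt{\sigma^2+4}},\qquad \beta=2\operatorname{artanh}a.$$
We use the coordinate $z=x/\sqrt{2a}$, whose density is $\rho^2$ with $\rho(z)=(a/\pi)^{d/4}e^{-a|z|^2/2}$. Mehler's formula gives, for a constant $\mu_0>0$,
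$$T=\mu_0\,\rho^{-1}e^{-\beta H_0}\rho,\qquad H_0=\tfrac12(-\Delta+|z|^2-d).$$
The Hermite functions $\varphi_{\mathbf j}$, $\mathbf j\in\mathbb N_0^d$, satisfy $H_0\varphi_{\mathbf j}=|\mathbf j|\varphi_{\mathbf j}$.

## 3. Divergence of the PEHDE

In the Gaussian model, the answer to Q1 is negative for all but very special conditional means.

**Theorem 3.1.** *In the Gaussian model, suppose that $m_1$ does not agree almost everywhere with an entire function. Then, for every $r\ge2$ and $d\ge1$,*
$$\limsup_{n\to\infty}\frac{\log\mathbb E\psi_n}{\log(1/\lambda_n)}=\nu:=\frac{\operatorname{artanh}\big((1-1/r)a\big)}{\operatorname{artanh}a}>0 .$$
*Along a subsequence, $\psi_n=\lambda_n^{-\nu+o(1)}$ with probability tending to one.*

The exponent depends neither on the dimension nor on the law of the outcome. For example, let $Y$ follow a logistic regression with any non-zero slope, and let $\sigma=1$. The logistic function has complex poles, so the PEHDE of the conditional variance grows with exponent $\nu\approx0.47$. At the same time, $\hat F$ converges in $L^2(P_X^2)$.

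This divergence can be caused by a small set of extreme covariates, which motivates Q2.

## 4. Consistency for General Kernels

Define the spectral tail of $f$, and a weight, by
$$\Delta_f(N)=\sum_{i:\ \mu_i\le e^{-N}}\langle f,e_i\rangle^2,\qquad W_r(N)=\begin{cases}\log N,&r=2,\\ N^{1-2/r},&r\ge3.\end{cases}$$
Every $f\in L^2(P_X)$ has $\Delta_f(N)\to0$, and this is enough off the diagonal. On the diagonal we need a rate.

**Theorem 4.1.** *If $\Delta_{m_j}(N)=o(1/W_r(N))$ for $j=0,\dots,r$, then*
$$\mathbb E|\hat\theta_n(X)-\theta(X)|^{2/r}\to0 .$$

For the variance, the condition asks for a squared approximation error of $o(1/\log\log(1/\lambda))$ at spectral cut-off $\lambda$. Since $|\sqrt{u_+}-\sqrt v|^2\le|u-v|$ for $v\ge0$, the conditional *standard deviation* is then consistent in root mean square. This is the criterion reported in Table 1 of Park et al. In the logistic example the condition holds (see the proof of Theorem 5.1), so the PEHDE of the standard deviation vanishes while that of the variance is unbounded.

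The next result shows that $o$ cannot be replaced by $O$.

**Theorem 4.2.** *For every $r\ge2$ there are a continuous universal kernel on a compact metric space, a law $P_X$, and an outcome $Y\in\{-1,1\}$ with continuous conditional mean, such that $\Delta_{m_j}(N)=O(1/W_r(N))$ for all $j$ and $\hat\theta_n$ is not weakly consistent.*

## 5. Weak Consistency in the Gaussian Model

The kernel in Theorem 4.2 is built for the purpose. For higher moments, weak consistency already fails in the Gaussian model. Let $\alpha^*(r,d)$ be the infimum of those $\alpha\in(0,1]$ for which $\hat\theta_n$ is weakly consistent whenever $Y$ is bounded and $m_1,\dots,m_r$ are $\alpha$-Hölder on $\mathbb R^d$.

**Theorem 5.1.** *In the Gaussian model, for every $\sigma>0$, the following hold.*

*(a) $\alpha^*(r,d)\le\frac12-\frac1r$.*

*(b) $\alpha^*(r,d)=0$ if $r\le2+2/d$. For $(r,d)=(3,2)$ only, this assumes estimate $(\mathrm R_2)$ of Appendix A.*

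*(c) Let $r>2+2/d$ and*
$$0<\alpha<\alpha_0:=\max\Big\{\frac{d(r-2)-2}{2r(2d+1)},\ \ \frac12-\frac1r-\frac1{d+2}\Big\}.$$
*Then there is an outcome $Y\in\{-1,1\}$ with $\alpha$-Hölder conditional mean for which $\hat\theta_n(X)$ is not even bounded in probability.*

Thus any Hölder exponent suffices for the variance. The third moment can diverge with three covariates, the fourth with two, and the fifth with one. Parts (a) and (c) locate $\alpha^*$ to within $1/(d+2)$, so $\alpha^*(r,d)\to\frac12-\frac1r$ as $d\to\infty$. For instance, $0.21<\alpha^*(4,25)\le0.25$.

The cause is that one ridge parameter couples all $r$ arguments. As a result, $B_\lambda[f]$ is a singular integral in time of the $r$-th power of a Schrödinger wave started from $f$. A bounded wave can focus, and when $r>2+2/d$ the height of the focus outweighs its short duration.

## 6. Discussion & Conclusion

The universal consistency of U-statistic regression does not pass to the conditional moments it is designed to estimate. The conditional standard deviation is nevertheless consistent under a very mild condition. For higher moments there is a simple alternative: estimate each $m_j$ by ordinary kernel ridge regression and substitute into the formula for $\theta$. This is weakly consistent with no smoothness assumption, because each estimate converges in $L^2(P_X)$.

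Our results are asymptotic, and do not contradict the experiments of Park et al. The negative results hold along subsequences, for a fixed kernel and deterministic regularisation. We have not determined $\alpha^*$ exactly when it is positive. We also leave open whether the variance estimate is weakly consistent in the Gaussian model with no smoothness at all.

## References

Anancharoenkij, T. and Ponnoprat, D. Conditional counterfactual mean embeddings: doubly robust estimation and learning rates. arXiv:2602.04736, 2026.

Bernicot, F., Grafakos, L., Song, L., and Yan, L. The bilinear Bochner–Riesz problem. *J. Anal. Math.*, 127, 2015.

Bongioanni, B. and Rogers, K. M. Regularity of the Schrödinger equation for the harmonic oscillator. *Ark. Mat.*, 49, 2011.

Dony, J. and Mason, D. M. Uniform in bandwidth consistency of conditional U-statistics. *Bernoulli*, 14, 2008.

Fefferman, C. Inequalities for strongly singular convolution operators. *Acta Math.*, 124, 1970.

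Fischer, S. and Steinwart, I. Sobolev norm learning rates for regularized least-squares algorithms. *JMLR*, 21, 2020.

He, D., Li, K., and Zheng, J. On pointwise convergence of multilinear Bochner–Riesz means. arXiv:2412.00296, 2024.

Hörmander, L. Oscillatory integrals and multipliers on $FL^p$. *Ark. Mat.*, 11, 1973.

Jain, S. and Luedtke, A. Conditional distributional treatment effects: doubly robust estimation and testing. arXiv:2603.16829, 2026.

Kashin, B. S. and Saakyan, A. A. *Orthogonal Series*. AMS, 1989.

Lucà, R. and Rogers, K. M. A note on pointwise convergence for the Schrödinger equation. *Math. Proc. Cambridge Philos. Soc.*, 166, 2019.

OpenAI. Diagonal Fourier extension for positively curved surfaces in three dimensions. Preprint, github.com/openai/math, 2026.

Park, J., Shalit, U., Schölkopf, B., and Muandet, K. Conditional distributional treatment effect with kernel conditional mean embeddings and U-statistic regression. In *ICML*, 2021.

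Pollard, H. The mean convergence of orthogonal series II. *Trans. Amer. Math. Soc.*, 63, 1948.

Stute, W. Conditional U-statistics. *Ann. Probab.*, 19, 1991.

Thangavelu, S. *Lectures on Hermite and Laguerre Expansions*. Princeton University Press, 1993.

## A. Background Material

**Hermite functions.** We use the following standard facts (see Thangavelu, 1993). The $\varphi_{\mathbf j}$ are uniformly bounded, and in one dimension $|\varphi_j|\lesssim(1+j)^{-1/4}$ on each compact set. The polynomial $e^{|z|^2/2}\varphi_{\mathbf j}$ has top-degree term $\pi^{-d/4}(\sqrt2z)^{\mathbf j}/\sqrt{\mathbf j!}$, and
$$\sum_{\mathbf j}\varphi_{\mathbf j}(z)\frac{\zeta^{\mathbf j}}{\sqrt{\mathbf j!}}=\pi^{-d/4}e^{-\zeta\cdot\zeta/2+\sqrt2\zeta\cdot z-|z|^2/2}.\tag{4}$$
The unitary group $e^{-itH_0}$ is $2\pi$-periodic and satisfies
$$|e^{-itH_0}u(z)|=|2\pi\sin t|^{-d/2}\,\Big|\mathcal Eu\Big(\frac{-z}{\sin t},\frac{\cot t}2\Big)\Big|,\qquad \mathcal Eu(x,\tau)=\int e^{i(x\cdot y+\tau|y|^2)}u(y)\,dy,\tag{5}$$
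$$e^{-itH_0}\big(e^{i\xi\cdot z-|z|^2/2}\big)=\exp\Big(-\tfrac12|z-\xi\sin t|^2+i\xi\cdot z\cos t-\tfrac i2|\xi|^2\sin t\cos t\Big).\tag{6}$$

**Fourier restriction.** Let $(\mathrm R_d)$ be the statement that $\|\mathcal Eg\|_{L^p(\mathbb R^{d+1})}\le C_p\|g\|_\infty$ for all $p>2+2/d$ and all $g$ supported in $[0,1]^d$. By an affine change of variables, the same constant works for every translate of the cube. Statement $(\mathrm R_1)$ is classical (Fefferman, 1970; Hörmander, 1973). Statement $(\mathrm R_2)$ follows from the theorem announced in OpenAI (2026), whose proof we have not checked.

## B. Proofs

**Proof of Lemma 2.1.** For an increasing tuple $I$, let $k_I=k(X_{i_1},\cdot)\otimes\dots\otimes k(X_{i_r},\cdot)$ and $\zeta_I=(h(Y_I)-F_\lambda(X_I))k_I$. Let $\hat C$ and $\bar\zeta$ be the averages of $k_I\otimes k_I$ and $\zeta_I$. The normal equations give
$$(\hat C+\lambda)(\hat F-F_\lambda)=\bar\zeta-\mathbb E\bar\zeta.$$
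Comparing $F_\lambda$ with $0$ in the population risk gives $\mathbb E\|\zeta_I\|^2\le\mathbb Eh^2$. Disjoint tuples are independent, and at most a fraction $r^2/n$ of pairs of tuples intersect. Hence $\mathbb E\|\hat F-F_\lambda\|^2\le r^2\mathbb Eh^2/(n\lambda^2)$, and this norm dominates the supremum norm.

Inequality (3) follows from Cauchy–Schwarz, $\sum_i\mu_ie_i(x)^2\le1$ and $\sqrt\mu/(\mu+\lambda)\le1/(2\sqrt\lambda)$. ∎

**Notation.** Write $T=\mu_0e^{-\beta H}$. In the Gaussian model, $H=\rho^{-1}H_0\rho$. For Theorems 4.1 and 4.2 we take $\mu_0=\beta=1$. Let $B^M$ denote $B_\lambda$ with $\lambda=\mu_0^re^{-\beta M}$. A product of eigenfunctions whose $H$-eigenvalues sum to $E$ receives weight $\Lambda(M-E)$ in $B^M$, where $\Lambda(y)=1/(1+e^{-\beta y})$.

From $\int_0^\infty\frac{\sin yt}{\sinh\pi t}dt=\frac12\tanh\frac y2$ we obtain
$$\Lambda(y)-\Lambda(y')=\int_{\mathbb R}(e^{iyt}-e^{iy't})\kappa(t)\,dt,\qquad\kappa(t)=\frac1{2i\beta\sinh(\pi t/\beta)}.\tag{7}$$
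Therefore, with $V(t)=\prod_je^{-itH}f_j$,
$$B^M=\Lambda(M)V(0)+\int e^{iMt}(V(t)-V(0))\kappa(t)\,dt,\tag{8}$$
$$B^{M+R}-B^M=\int e^{iMt}V(t)(e^{iRt}-1)\kappa(t)\,dt.\tag{9}$$
These identities hold pointwise for finite eigenfunction expansions, and in the Gaussian model whenever each $\rho f_j$ is a Schwartz function.

### B.1. Proof of Theorem 3.1

Let $c_N$ be the diagonal of the part of $F=\mathbb E[h\mid X_1,\dots,X_r]$ with total $H$-eigenvalue $N$. Then
$$\theta_\lambda=\sum_N\Lambda(M-N)c_N,\qquad \rho^rc_N=q_Ne^{-r|z|^2/2},$$
where $q_N$ is a real polynomial of degree at most $N$. Put $\epsilon_0=(1-1/r)a$ and $b=\operatorname{artanh}\epsilon_0<\beta/2$. The first three steps prove that
$$\limsup_N N^{-1}\log\|c_N\|_{L^2(P_X)}=b.\tag{10}$$

*Step 1: the upper bound.* For $\operatorname{Re}\epsilon<1$, let
$$I_N(\epsilon)=\int q_N^2e^{-r(1-\epsilon)|z|^2}dz=\sum_{j=0}^N\Gamma_j(1-\epsilon)^{-j-d/2}.$$
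Here $\Gamma_j$ is the integral of the degree-$2j$ part of $q_N^2$ against $e^{-r|z|^2}$. We have $\|c_N\|^2=CI_N(\epsilon_0)$. Also $I_N(0)\lesssim N^C$, because $\rho^rc_N$ is a sum of polynomially many products of Hermite functions with bounded coefficients.

Substitute $w=(1+\epsilon)/(1-\epsilon)$ and define a polynomial in $1/w$ by
$$J_N(w)=w^{-N-d}\sum_{j=0}^N\Gamma_j\Big(\frac{w+1}2\Big)^{j+d}.$$
For $\operatorname{Re}w>-1$,
$$|J_N(w)|=|w|^{-N-d}\,|(w+1)/2|^{d/2}\,|I_N(\epsilon)|.\tag{11}$$
On the unit circle $\epsilon$ is imaginary, so $|J_N|\le I_N(0)$. By the maximum principle, this holds for all $|w|\ge1$. Taking $w=w_0:=e^{2b}$, which corresponds to $\epsilon_0$, proves the upper bound in (10).

*Step 2: $J_N(\infty)$ does not decay exponentially.* Let $\Psi_j(\zeta)=\sum_{\mathbf j}\langle\rho m_j,\varphi_{\mathbf j}\rangle\zeta^{\mathbf j}/\sqrt{\mathbf j!}$ be the Bargmann transform of $\rho m_j$, and put
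$$\Phi=(-1)^{r-1}(r-1)\Psi_1^r+\sum_{j=0}^{r-2}(-1)^j\binom rj\Psi_{r-j}\Psi_1^j\Psi_0^{r-j-1}.$$
Let $\Phi_N$ be the homogeneous part of $\Phi$ of degree $N$. The degree-$N$ part of $q_N$ is $\pi^{-rd/4}2^{N/2}\Phi_N$, so
$$J_N(\infty)=2^{-N-d}\Gamma_N=C\int_{\mathbb R^d}\Phi_N^2\,e^{-r|z|^2}dz.\tag{12}$$

By (4), for real $\xi$, the function $e^{-|\xi|^2/2}\Psi_j(i\xi)$ is a rescaled Fourier transform of the integrable function $m_j\rho e^{-|z|^2/2}$. It is bounded for every $j$ and has Gaussian decay for $j=0$. For $j=1$ it is not $O(e^{-\delta|\xi|^2})$ for any $\delta>0$, since Fourier inversion would then make $m_1$ entire. Every term of $\Phi$ but the first contains $\Psi_0$. Hence, along a sequence $\xi\to\infty$,
$$|\Phi(i\xi)|\ge e^{(r/2-o(1))|\xi|^2}.\tag{13}$$

Suppose that $J_N(\infty)\lesssim e^{-\delta N}$ for some $\delta>0$. On the sphere, the supremum of a polynomial of degree $N$ is $O(N^C)$ times its $L^2$ norm. Polar coordinates in (12) therefore give
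$$|\Phi_N(i\xi)|=|\Phi_N(\xi)|\lesssim N^C(re^{-\delta}|\xi|^2)^{N/2}/\sqrt{N!}.$$
Summing over $N$ yields $|\Phi(i\xi)|\le\exp\big((re^{-\delta}/2+o(1))|\xi|^2\big)$, contradicting (13). So $J_N(\infty)\ge e^{-o(N)}$ along a subsequence.

*Step 3: the lower bound.* Fix $w_1\in(1,w_0)$. Apply the two-constants theorem in the exterior of the unit disc, slit along $[w_1,w_0]$. If $\eta>0$ is the harmonic measure of the slit seen from infinity, then
$$J_N(\infty)\le I_N(0)^{1-\eta}\max_{[w_1,w_0]}|J_N|^\eta .$$
Along the subsequence, $|J_N(w)|\ge e^{-o(N)}$ at some $w\in[w_1,w_0]$. Since $I_N$ increases with real $\epsilon$, (11) gives $I_N(\epsilon_0)\ge w_1^Ne^{-o(N)}$. Letting $w_1\uparrow w_0$ proves (10).

*Step 4: summation.* Since $b<\beta$, (10) implies $\|\theta_\lambda\|_2\le e^{(b+o(1))M}$ as $M\to\infty$, and $\|\theta_\lambda\|_2\lesssim e^{\beta M}$ as $M\to-\infty$. For $b<\operatorname{Re}s<\beta$ we have, in $L^2(P_X)$,
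$$\sum_Nc_Ne^{-sN}=\frac\beta\pi\sin\Big(\frac{\pi s}\beta\Big)\int_{\mathbb R}e^{-sM}\theta_\lambda\,dM .$$
If $\|\theta_\lambda\|_2\lesssim e^{b'M}$ for some $b'\in(0,b)$, the right side is analytic for $b'<\operatorname{Re}s<\beta$. It is $2\pi i$-periodic there by the identity theorem. The power series $\sum c_N\zeta^N$ then extends analytically to $|\zeta|<e^{-b'}$, contradicting (10).

Thus $\limsup_{M\to\infty} M^{-1}\log\|\theta_\lambda\|_2=b$. Since $\theta\in L^2(P_X)$ and $\nu=2b/\beta$, Lemma 2.1 and the remark after it complete the proof. ∎

### B.2. Proof of Theorem 4.1

**Lemma B.1.** *If $f$ has $H$-spectrum in $[0,N]$, then for $2\le p\le\infty$ and $\tau>0$,*
$$\Big\|\Big(\frac1\tau\int_{-\tau}^\tau|e^{-itH}f|^pdt\Big)^{1/p}\Big\|_2\lesssim(1+N\tau)^{1/2-1/p}\|f\|_2 .$$

*Proof.* Let $v(t)=e^{-itH}f$. On an interval $I$ of length at most $1/N$ containing $t_I$, we have $\sup_I|v|\le|v(t_I)|+\int_I|\partial_tv|$. The right side has $L^2$ norm at most $2\|f\|_2$. Divide $[-\tau,\tau]$ into $\asymp1+N\tau$ equal such intervals and use $\ell^2\subset\ell^p$. ∎

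Put $q=2/r$, so that $\|\cdot\|_q^q$ is subadditive and $\|\prod_j g_j\|_q\le\prod_j\|g_j\|_2$. Define
$$\|f\|_*=\|f\|_2+\sup_{N\ge2}(W_r(N)\Delta_f(N))^{1/2}.$$
By hypothesis, each $m_j$ is a $\|\cdot\|_*$-limit of finite eigenfunction expansions, and for these $B^M(f_1,\dots,f_r)\to\prod f_j$. By (2) and Lemma 2.1, it suffices to show that $\|B^M(f_1,\dots,f_r)\|_q\lesssim1$ for large $M$ whenever all $\|f_j\|_*\le1$.

For dyadic $N\ge1$, let $f^N=\mathbf 1_{[N,2N)}(1+H)f$. Choose dyadic numbers $M_-\in[M/(4r),M/(2r)]$ and $M_+\in[4M,8M]$, and set $f^\pm=\sum_{N<M_\pm}f^N$.

In $B^M(f_1^-,\dots,f_r^-)$ we have $E\le M/2$. Expand $\Lambda(M-E)=\sum_{l\ge0}(-1)^le^{l(E-M)}$. The $l$-th term is $\pm e^{-lM}\prod_je^{lH}f_j^-$, whose $L^q$ norm is at most $e^{-lM/2}$. If instead one argument is $f_j-f_j^+$, then $E\ge2M$. We expand in powers of $e^{M-E}$, and the $l$-th term has norm at most $e^{-lM}$. It remains to bound
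$$B^M(f_1^+,\dots,f_r^+)-B^M(f_1^-,\dots,f_r^-).\tag{14}$$

*The case $r=2$.* Expression (14) is a sum of two terms $B^M(g,g')$. In each, $\|g'\|_2\lesssim(\log M)^{-1/2}$, while $\|g\|_*\le1$ and $g$ has spectrum in $[0,8M]$. By (7),
$$B^M(g,g')=g\cdot\Lambda(M-H)g'+\int e^{iMt}(e^{-itH}g-g)(e^{-itH}g')\kappa(t)\,dt .$$
We have
$$\|e^{-itH}g-g\|_2\lesssim\min\{M|t|,\ \log^{-1/2}(2+1/|t|)\},$$
where the second bound follows by splitting the spectrum at $|t|^{-1/2}$. The integral of this against $|\kappa|$ is $O(\sqrt{\log M})$. Hence $\|B^M(g,g')\|_1\lesssim1$.

*The case $r\ge3$.* Let $s=\frac12-\frac1r$, so that $\|f_j^N\|_2\lesssim N^{-s}$. Expression (14) is a sum over tuples of blocks. By symmetry, we consider those with $N_1\le\dots\le N_r\asymp M$. Apply (8) to one tuple, and write $P=\prod_jN_j^{-s}$.

The range $|t|\le1/M$ contributes at most $CM^{-1}\sup_{|t|\le1/M}|\partial_tV|$, whose $L^q$ norm is $O(P)$ by Lemma B.1. The remaining terms containing $V(0)$ are also $O(P)$, since $\int_{|t|>1/M}e^{iMt}\kappa(t)dt$ is bounded.

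For the term $V(t)$ on $\tau\le|t|\le2\tau$, use Hölder's inequality in $t$ with exponents $(\infty,\dots,\infty,2,2)$. Lemma B.1 bounds its $L^q$ norm by
$$Ce^{-\tau}P\prod_{j\le r-2}(1+N_j\tau)^{1/2}.$$
Summing $q$-th powers over dyadic $\tau\gtrsim1/M$, the tuple contributes at most
$$CP\Big((\log M)^{r/2}+\prod_{j\le r-2}N_j^{1/2}\Big).$$
Now sum $q$-th powers over tuples. The logarithmic terms give $O(M^{-sq}\log M)$. In the other terms, summation over $N_1,\dots,N_{r-2}$ leaves $O((N_{r-1}/N_r)^{sq})$, because $(r-2)(\frac12-s)=2s$. The sum of this over $N_{r-1}\le N_r\asymp M$ is bounded. ∎

### B.3. Two Tools for Lower Bounds

The first lemma turns a short peak of the integrand in (9) into a large integral, at a value of $M$ shared by many covariates.

**Lemma B.2.** *Let $G$ be a random function on $\mathbb R$ with $\mathbb E\|G\|_1\le C_1A/\Omega$, and let $M_0\in\mathbb R$. Suppose that, with probability at least $c_1$, there are $t_*$ and $\phi$ such that*
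$$\operatorname{Re}\big(e^{i\phi+iM_0t}G(t)\big)\ge A\qquad\text{for }|t-t_*|\le1/\Omega .$$
*Write $\hat G(M)=\int e^{iMt}G(t)dt$. Then there is a non-random $M$ with $|M-M_0|\le C\Omega$ and $P(|\hat G(M)|\ge cA/\Omega)\ge c$. The constants $c,C>0$ depend only on $c_1,C_1$.*

*Proof.* By Markov's inequality, with probability at least $c_1/2$ the peak exists and $\|G\|_1\le C_2A/\Omega$, where $C_2=2C_1/c_1$. We work on this event.

The Fejér kernel $\mathcal F(t)=(1-\cos L\Omega t)/(\pi L\Omega t^2)$ has integral one. Outside $[-1/\Omega,1/\Omega]$ it has mass $O(1/L)$ and height $O(\Omega/L)$. For a large constant $L$, it follows that
$$\Big|\int\mathcal F(t-t_*)e^{iM_0t}G(t)dt\Big|\ge A/2.$$
Fourier inversion gives $\int_{|M-M_0|\le L\Omega}|\hat G|\ge\pi A$. As $|\hat G|\le C_2A/\Omega$, we have $|\hat G|\ge A/(L\Omega)$ on a subset of this interval of length at least $\Omega/C_2$. Fubini's theorem finishes the proof. ∎

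The second lemma assembles a sequence of examples into one distribution.

**Lemma B.3.** *Let $g_l$ be real functions with $\|g_l\|_\infty\to0$ and $P_X(|B_{\lambda_{n_l}}[g_l]|\ge A_l)\ge c$, where $\inf_l A_l>0$. Then there is a sum $f=\sum\zeta_lg_l$ over a subsequence, as sparse as we wish, with $\zeta_l\in\{0,\dots,r\}$ and $|f|\le1$, that has the following property. For $Y\in\{-1,1\}$ with conditional mean $f$, there is $c'>0$ such that, along the subsequence,*
$$P_X\big(|\theta_{\lambda_{n_l}}-\theta|\ge c'A_l\big)\ge c' .$$

*Proof.* Note that $n_l\to\infty$ by (3). Each $m_j$ equals $1$ or $f$. By (2), the error $\mathcal D_\lambda(f)=\theta_\lambda-\theta$ is a polynomial map of degree $r$ in $f$, continuous in the supremum norm. Its $r$-th difference is
$$\sum_{\zeta=0}^r(-1)^{r-\zeta}\binom r\zeta\mathcal D_\lambda(f+\zeta g)=(-1)^{r-1}(r-1)\,r!\,\big(B_\lambda[g]-g^r\big).$$
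So for large $l$, whatever partial sum $f$ has been built, some $\zeta_l$ gives $|\mathcal D_{\lambda_{n_l}}(f+\zeta_lg_l)|\gtrsim A_l$ with probability at least $c/(r+1)$. By continuity, all later terms can be taken so small that half of this bound survives. ∎

### B.4. Proof of Theorem 4.2

Let $N$ be a large power of two. For a matrix $0\preceq\Sigma\preceq2I_N$, put $\eta_\Sigma=\Sigma^{1/2}O\varepsilon$. Here $\varepsilon$ is a vector of independent random signs, and $O$ is an orthogonal matrix with $O^\top\Sigma^{1/2}\mathbf 1$ parallel to the first coordinate axis. Then $\eta_\Sigma$ has covariance $\Sigma$, and $|\mathbf 1^\top\eta_\Sigma|\le\sqrt{2N}$.

*Step 1: one block.* We find $M'=O(N)$ and a finitely-valued random vector $\eta$ with $\mathbb E\eta\eta^\top\preceq2I$ and $|\mathbf 1^\top\eta|\lesssim\sqrt N$, such that
$$Z(M')=N^{-r/2}\sum_{j_1,\dots,j_r=1}^N\Lambda(M'-j_1-\dots-j_r)\,\eta_{j_1}\cdots\eta_{j_r}$$
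satisfies $|Z(M')|\gtrsim W_r(N)^{r/2}$ with probability bounded below.

For $r=2$, take $M'=N+\frac12$. Put $y_{jl}=M'-j-l$ and $\mathbf A_{jl}=1/(\pi y_{jl})$. Hilbert's inequality gives $\|\mathbf A\|\le1$, so we may take $\eta=\eta_{I+\mathbf A}$. Since $\Lambda(y)=\frac12+\frac12\tanh(y/2)$,
$$\mathbb EZ(M')\ge\frac{\mathbf 1^\top\mathbf A\mathbf 1}{2N}+\frac1{2\pi N}\sum_{j,l}\frac{\tanh(y_{jl}/2)}{y_{jl}}\gtrsim\log N .$$
Moreover, $Z(M')$ is a quadratic form in $\varepsilon$ of Hilbert–Schmidt norm at most $2$. Its variance is thus at most $8$, and Chebyshev's inequality applies.

For $r\ge3$, take $\eta_j=\frac12\cos(jx)$ with $x$ uniform on $\frac\pi{2N}\mathbb Z\cap[1,2]$. Orthogonality of the cosines on the full grid gives $\mathbb E\eta\eta^\top\preceq2I$, and $\mathbf 1^\top\eta=O(1)$. The function $v(t)=N^{-1/2}\sum_j\eta_je^{-ijt}$ is a sum of two Dirichlet kernels. It satisfies
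$$v(x)=\tfrac14\sqrt N+O(1),\qquad |v'|\le N^{3/2},\qquad\int_0^{2\pi}|v|^r\lesssim N^{r/2-1}.$$
Apply Lemma B.2 to $G=v^r(e^{it}-1)\kappa$ with $A\asymp N^{r/2}$, $\Omega\asymp N$ and $M_0=0$. Since $\hat G(M)=Z(M+1)-Z(M)$, either $M$ or $M+1$ serves as $M'$.

*Step 2: the kernel.* Let $\Sigma=\mathbb E\eta\eta^\top$. Let $\xi^{(N)}$ be an equal mixture of $\eta$ and $\eta_{2I-\Sigma}$, multiplied by an independent sign. Its coordinates are centred, orthonormal and $O(\sqrt N)$. Realise it on a finite probability space, and let $(\mathcal X,P_X)$ be the product of these spaces over all large dyadic $N$.

Adding one factor at a time, extend $\{1\}\cup\{\xi_j^{(N)}\}$ to an orthonormal basis $(e_i)$ that spans the locally constant functions. Give $\xi^{(N)}_j$ the eigenvalue $e^{-b_N-j}$, where $b_N\asymp N$ is chosen so that $e^{-rb_N-M'}$ equals some $\lambda_{n_N}$. Give the other basis functions positive eigenvalues so small that $\sum\mu_i\|e_i\|_\infty^2\le1$. Then $k=\sum\mu_ie_i\otimes e_i$ is continuous. It is universal, as are its tensor powers, because locally constant functions are uniformly dense.

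*Step 3: the outcome.* Put $g_N=(NW_r(N))^{-1/2}\sum_j\xi_j^{(N)}$. Then $\|g_N\|_\infty\lesssim W_r(N)^{-1/2}$, and $g_N$ has spectrum in $[0,CN]$. By Step 1, $|B_{\lambda_{n_N}}[g_N]|\gtrsim1$ with probability bounded below.

Apply Lemma B.3 along a subsequence on which $W_r$ at least doubles at each step. The resulting $f$ is continuous and has $\Delta_f(N)=O(1/W_r(N))$. The only other moment function is the eigenfunction $1$. By Lemma 2.1, $\hat\theta_n$ is not weakly consistent. ∎

### B.5. Proof of Theorem 5.1(a) and (b)

Let $f$ be bounded and $\alpha$-Hölder, and let $f^{(R)}$ be its mollification at scale $1/R$. Then
$$\|f-f^{(R)}\|_\infty\lesssim R^{-\alpha},\qquad\|H_0(\rho f^{(R)})\|_2\lesssim R^{2-\alpha}.$$
In particular, $\Delta_f(N)=O(N^{-\alpha})$. We decompose $\rho f=\sum_Ru_R$ over dyadic $R\ge1$ in one of two ways:

- for (a), $u_R=\mathbf 1_{[R^2,4R^2)}(1+H_0)(\rho f)$;
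- for (b), $u_1=\rho f^{(1)}$ and $u_R=\rho(f^{(R)}-f^{(R/2)})$ for $R\ge2$.

In both cases $u_R$ is a Schwartz function with $\|u_R\|_2\lesssim R^{-\alpha}$. Let $v_R(t)=e^{-itH_0}u_R$ and $t_R=R^{-4d-8}$. Sobolev embedding gives $|\partial_tv_R|\lesssim\|(1+H_0)^{d+1}u_R\|_2\lesssim R^{2d+2}$.

*Reduction.* It suffices to find $\eta>0$ such that, for every ball $U$,
$$\Big\|\Big(\int_{t_R\le|t|\le\pi}|v_R|^r\frac{dt}{|t|}\Big)^{1/r}\Big\|_{L^2(U)}\lesssim_U R^{-\eta}.\tag{15}$$
To see this, define
$$\mathcal N_R=|u_R|+\Big(\int_{-\pi}^\pi|v_R(t)-u_R|^r|t|^{-1-\delta}dt\Big)^{1/r}.$$
The range $|t|\le t_R$ contributes $O(R^{-2})$. So (15) gives $\sum_R\mathcal N_R<\infty$ almost everywhere, if $\delta>0$ is small.

Now decompose every argument of $B^M$ in this way. In (8), expand $V(t)-V(0)$ into products containing at least one increment $v_R(t)-u_R$. For $1\le j\le r$, periodicity and Hölder's inequality bound the $L^j(|\kappa|dt)$ norm of an increment by $C\mathcal N_R$. The term indexed by $(R_1,\dots,R_r)$ is therefore at most $C\rho^{-r}\prod_j\mathcal N_{R_j}$, uniformly in $M$.

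Each term converges to the product of its arguments, because Hermite expansions of Schwartz functions converge absolutely. By dominated convergence, $\theta_\lambda\to\theta$ almost everywhere, and Lemma 2.1 gives weak consistency.

*Proof of (15) for (a).* Let $\alpha>s=\frac12-\frac1r$. By Lemma B.1, each of the $O(\log 2R)$ dyadic ranges in $t_R\le|t|\le1/R$ contributes $O(R^{s-\alpha})$.

For larger times we use local smoothing, as in Bongioanni & Rogers (2011). If $H_0e=Ne$, then $\|e\|^2_{L^2(U)}\lesssim(1+N)^{-1/2}\|e\|_2^2$. Indeed, split the Hermite expansion of $e$ according to which entry of $\mathbf j$ is largest. Use the one-dimensional bound in that coordinate and orthogonality in the others.

Parseval's identity in $t$ now gives $\|v_R\|_{L^2(U\times[-\pi,\pi])}\lesssim R^{-1/2-\alpha}$. As $v_R$ is a trigonometric polynomial in $t$ of degree $O(R^2)$, Nikolskii's inequality gives $\|v_R\|_{L^r_t}\lesssim R^{2s}\|v_R\|_{L^2_t}$. The range $|t|\ge1/R$ thus contributes $O(R^{1/r+2s-1/2-\alpha})=O(R^{s-\alpha})$.

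*Proof of (15) for (b).* Part (a) covers $r=2$, so we may assume $d\le2$. Take $p$ slightly larger than $2+2/d\ge r$, so that $\epsilon=dp/2-d-1>0$ is small. Since $|u_R|\lesssim R^{-\alpha}\rho$, summing $(\mathrm R_d)$ over unit cubes gives $\|\mathcal Eu_R\|_p\lesssim R^{-\alpha}$.

The change of variables in (5) has Jacobian $\frac12|\sin t|^{-d-2}$. Hence
$$\int_{-\pi}^\pi\|v_R(t)\|_p^p\,|\sin t|^{\epsilon-1}dt\lesssim R^{-\alpha p}.$$
For $t_R\le|t|\le\pi$ we have $1/|t|\le t_R^{-\epsilon}|\sin t|^{\epsilon-1}$. By Hölder's inequality, the left side of (15) is $O(t_R^{-\epsilon/p}R^{-\alpha}\log 2R)$. This suffices when $\epsilon$ is small. ∎

### B.6. Proof of Theorem 5.1(c)

For a large integer $K$, define
$$S(\vartheta)=K^{-1/2}\max_{K'\le K}\sup_y\Big|\sum_{l=1}^{K'}e^{2\pi i(\vartheta l^2+yl)}\Big|\le K^{1/2}.$$
We need two classical bounds.

**Lemma B.4.** *We have $S(\vartheta)\lesssim|K\vartheta|^{1/2}+|K\vartheta|^{-1/2}$. For $p>4$, we have $\int_0^1S^p\lesssim K^{p/2-2}$.*

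*Proof.* The first bound is van der Corput's second derivative test. For the second, Weyl differencing gives
$$S^2\lesssim1+K^{-1}\sum_{j\le K}\min\{K,\operatorname{dist}(2j\vartheta,\mathbb Z)^{-1}\}.$$
Write $2\vartheta=b/q+\epsilon$ with $(b,q)=1$, $q\le2K$ and $|\epsilon|\le1/(2qK)$. If $q\nmid j$, the distance is at least $\frac12\operatorname{dist}(jb/q,\mathbb Z)$. If $q\mid j$, it equals $j|\epsilon|$. Summing the two cases gives
$$S^2\lesssim\log K+\frac Kq\cdot\frac{\log(2+K^2|\epsilon|)}{1+K^2|\epsilon|}.$$
Hence $\int_0^1S^p\lesssim(\log K)^{p/2}+K^{-2}\sum_qq(K/q)^{p/2}\lesssim K^{p/2-2}$. ∎

Put $p=d(r-2)$, so that $p>2$ by hypothesis. We use two choices of parameters, where $C_0$ is a large integer:

- **(i)** $D=C_0K^d$ and $R=D^2K$;
- **(ii)** if $p>4$, $D=K^{d+1}$ and $R=DK$.

For $\omega\in[1,2]^d$ to be chosen, set $\xi_{\mathbf l}=R\omega+D\mathbf l$ and
$$u(z)=K^{-d/2}\sum_{\mathbf l\in\{1,\dots,K\}^d}e^{i|\mathbf l|^2/(2K)}\,e^{i\xi_{\mathbf l}\cdot z-|z|^2/2}.$$
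By Lemma B.4, $e^{|z|^2/2}u$ is bounded uniformly in $K$. Its frequencies are $O(R)$, so its gradient is $O(R)$ by Bernstein's inequality. Since $a<1$, it follows that
$$\|u\|_2\lesssim1,\qquad\|u/\rho\|_{C^\alpha}\lesssim R^\alpha.\tag{16}$$

Let $v(t)=e^{-itH_0}u$, and let $z$ be uniform on $Q=[0,2\pi]^d$. We apply Lemma B.2 to
$$G(t)=v(t,z)^r(e^{iRt}-1)\kappa(t),\qquad A\asymp RK^{dr/2},\quad\Omega\asymp RDK,\quad M_0=\tfrac12rR^2|\omega|^2.$$
Note that $A/\Omega\asymp K^{p/2-1}$ in case (i), and $A/\Omega\asymp K^{p/2-2}$ in case (ii).

*Step 1: the $L^1$ bound.* By (6), $v$ is a product of $d$ quadratic exponential sums with leading coefficient $2\pi\vartheta(t)$, where
$$\vartheta(t)=\frac{1/K-D^2\sin t\cos t}{4\pi}.$$
Their weights are positive and unimodal in the summation index, and are $O(e^{-(R\sin t)^2/4})$ on $Q$. Partial summation and conservation of the $L^2$ norm give
$$\int_Q|v|^rdz\le\|v\|_{L^\infty(Q)}^{r-2}\|u\|_2^2\lesssim e^{-(R\sin t)^2/4}S(\vartheta(t))^p .$$
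The right side is $\pi$-periodic, and it is exponentially small for $\pi/8\le|t|\le\pi/2$. Also $|(e^{iRt}-1)\kappa(t)|\lesssim Re^{-c|t|}$. Substituting $y=R\sin t\cos t$ on $|t|\le\pi/8$, we obtain
$$\mathbb E\|G\|_1\lesssim1+\int_{\mathbb R}e^{-y^2/4}S\Big(\frac1{4\pi K}-\frac{D^2y}{4\pi R}\Big)^pdy .$$

In case (i), the argument of $S$ is $(1-y)/(4\pi K)$. Thus $S\lesssim\min\{K^{1/2},|1-y|^{-1/2}\}+|1-y|^{1/2}$, and the integral is $O(K^{p/2-1})$. In case (ii), $D^2/R\ge1$, so periodicity bounds the integral by $C\int_0^1S^p\lesssim K^{p/2-2}$. In both cases $\mathbb E\|G\|_1\lesssim A/\Omega$, uniformly in $\omega$.

*Step 2: the peak.* For $|t|\le3/R$ and $z\in Q$, all the Gaussian weights in $v$ are bounded below. The $\mathbf l$-th term has phase
$$R\omega\cdot z-\tfrac12R^2|\omega|^2t+\chi_{\mathbf l}(t)+O(1/R),\qquad\chi_{\mathbf l}(t)=\mathbf l\cdot D(z-Rt\omega)+\tfrac12\big(\tfrac1K-D^2t\big)|\mathbf l|^2 .$$
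We have $|\chi_{\mathbf l}'|\lesssim RDK$. For $Rt\in[\frac13,3]$, the factor $(e^{iRt}-1)\kappa(t)$ has modulus $\asymp R$, and its argument has derivative $O(R)$. So the peak required by Lemma B.2 exists if, at some time with $Rt\in[\frac12,2]$, all $\chi_{\mathbf l}(t)$ lie within $1/(10r)$ of $2\pi\mathbb Z$. We find such a time by randomising $\omega$. Fix a small constant $c=c(r,d)>0$.

In case (i), take $\omega_1=1$ and the other coordinates of $\omega$ independent and uniform on $[1,2]$. Consider the times $t_j$, $j\in\mathbb Z$, with
$$Rt_j=z_1-2\pi j/D,\qquad|Rt_j-1|\le c/K.$$
There are at least $K^{d-1}$ of them if $C_0$ is large. At these times the quadratic part of $\chi_{\mathbf l}$ is at most $cd/2$ in modulus, and the first coordinate of $D(z-Rt_j\omega)$ lies in $2\pi\mathbb Z$. For $d=1$ this is enough.

For $d\ge2$, the other coordinates form the vector $Dz'-Dz_1\omega'+2\pi j\omega'$. Given $z_1$, these vectors are uniform and pairwise independent modulo $2\pi$. Each lies in $[-c/K,c/K]^{d-1}$ with probability $\asymp K^{1-d}$. By the second moment method, at least one does so with probability bounded below.

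In case (ii), take $\omega$ uniform on $[1,2]^d$. Consider the $\asymp K^d$ times $t_j=(1/K+4\pi j)/D^2$ with $1\le Rt_j\le2$. The quadratic part of $\chi_{\mathbf l}(t_j)$ lies in $2\pi\mathbb Z$. The vectors
$$D(z-Rt_j\omega)=Dz-\omega-4\pi jK\omega$$
are uniform and pairwise independent modulo $2\pi$. As before, one of them lies in $[-c/K,c/K]^d$ with probability bounded below.

In either case, Fubini's theorem provides a fixed $\omega$ for which the peak exists on a proportion of $Q$ bounded below.

*Step 3: conclusion.* By Lemma B.2 and (9), there is a $\lambda$ with $|B_\lambda[u/\rho]|\gtrsim A/\Omega$ on a set of $P_X$-measure bounded below. By (3), this $\lambda$ tends to zero as $K\to\infty$, and it may be replaced by some $\lambda_{n_K}$. Furthermore,
$$\frac A\Omega\asymp R^{\frac{p-2}{2(2d+1)}}\ \text{ in case (i)},\qquad \frac A\Omega\asymp R^{\frac{p-4}{2(d+2)}}\ \text{ in case (ii)}.$$
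The larger exponent is $r\alpha_0$, and we use the corresponding case.

Write $u/\rho=f_1+if_2$ with $f_1,f_2$ real. The map $\zeta\mapsto B_\lambda[f_1+\zeta f_2]$ is a polynomial of degree at most $r$, so its value at $i$ is a fixed linear combination of its values at $0,\dots,r$. One of these real functions, say $f_K$, therefore obeys the same lower bound up to constants.

Choose $\alpha'\in(\alpha,\alpha_0)$ and put $g_K=R^{-\alpha'}f_K$. By (16), $\|g_K\|_{C^\alpha}\to0$, whereas
$$|B_{\lambda_{n_K}}[g_K]|\gtrsim R^{r(\alpha_0-\alpha')}\to\infty$$
with probability bounded below. Apply Lemma B.3 along a subsequence whose $C^\alpha$ norms are summable. This gives a binary outcome with $\alpha$-Hölder conditional mean for which $\theta_{\lambda_n}(X)$ is not bounded in probability. By Lemma 2.1, neither is $\hat\theta_n(X)$. ∎
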